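# INVEXITY AND HIDDEN CONVEXITY FOR MULTIOBJECTIVE CONTROL AND VARIATIONAL PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The invexity hypotheses used in duality theorems for integral functionals are studied for smooth data and continuously differentiable pointwise kernels independent of the multipliers. Under nondegeneracy conditions in the control, a multiobjective control problem satisfies the Wolfe or Mond-Weir type hypotheses for all multipliers if and only if a feedback makes its dynamics affine and its objectives and constraints convex. A single Tonelli variational functional is invex if and only if all its extremals are minimizers, and a kernel is given explicitly. Tonelli functionals whose Legendre matrices are irreducible on a dense set have a common smooth kernel if and only if they are geodesically convex for one family of connections. Irreducibility is generic for three or more matrices of order at least two. For irreducible integrands quadratic in the velocity, with complete metrics, a common kernel exists exactly when a change of state variables makes all the objectives convex. Both statements fail for two objectives, where irreducibility cannot hold.

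2020 *Mathematics Subject Classification.* 90C29, 90C26, 49N15, 49K05.

*Key words and phrases.* Invexity, multiobjective control problems, variational problems, geodesic convexity, feedback, duality.

## 1. Introduction

Invexity was introduced by Hanson [12] to carry sufficiency and duality beyond convex problems. It was extended to integral functionals by Mond, Chandra and Husain [16] and by Mond and Smart [17]. Gulati, Husain and Ahmed [11] used it to obtain Wolfe and Mond-Weir type duality for multiobjective control problems. In this setting the kernel is a function of the instantaneous values of two trajectories, and one kernel has to serve several functionals. The standard examples, following Craven [5], are convex problems written in other variables. We ask whether there are any others.

For static problems the answer is known. A function is invex if and only if its stationary points are global minimizers [4, 6], and several functions have a common kernel if and only if all their nonnegative combinations are invex [15]. For variational and control problems, Arana-Jiménez et al. [1, 2] and de Oliveira and Silva [8] gave invexity-type conditions that are necessary and sufficient for all critical points to be optimal or efficient. Their kernels are obtained for one pair of trajectories at a time, so those results do not decide whether a differentiable pointwise kernel exists. Nishioka [18] discusses the scarcity of explicit kernels even in the static case.

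In this paper we show that pointwise kernels are very restricted. Section 3 treats control problems that are nondegenerate in the control. If one $C^1$ kernel satisfies the hypotheses of [11] for all multipliers, the problem is convex after a feedback.

We then pass to variational problems satisfying the strengthened Legendre condition, where no state equation restricts the kernel. Pseudo-invexity, and quasi-invexity with a nonzero kernel, reduce to invexity (Section 4). One Tonelli objective is invex exactly when all its extremals minimize (Section 5). Several Tonelli objectives with irreducible Legendre matrices have a common smooth kernel exactly when they are simultaneously geodesically convex (Section 6). For quadratic integrands with complete metrics, this becomes ordinary convexity in new state variables (Section 7).

Some of the ideas have precedents. That additivity can upgrade quasi-convexity to convexity goes back to Debreu and Koopmans [7]. The passage from convexity along curves to invexity is in Pini [19]; our concern is the converse. Section 5 rests on classical field theory [10], and the link between minimality of all extremals and invertibility of shooting maps is known (see [3]). Ivanov and Lytchak [13] proved a rigidity theorem of a similar flavour for Busemann convex Finsler metrics, which we do not use.

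## 2. Preliminaries and the multiobjective control problem

Let $I=[a,b]$, $x(t)\in\mathbb R^n$ and $u(t)\in\mathbb R^r$. Smooth means $C^\infty$, and all data are smooth. Subscripts denote gradients (columns) of scalar functions and Jacobian matrices of vector functions. We use Hadamard's theorem that a proper local diffeomorphism of a Euclidean space into itself is a diffeomorphism.

The problem studied in [11] is the following.

**Primal (CP):** Minimize $\left[\int_a^b f^1(t,x,u)\,dt,\dots,\int_a^b f^p(t,x,u)\,dt\right]$ subject to

$$x(a)=\alpha,\quad x(b)=\beta, \tag{1}$$

$$\dot x=h(t,x,u),\quad g(t,x,u)\ge 0,\quad t\in I.$$

A *process* is any smooth $(x,u)$ satisfying (1). It need not be feasible.

**Definition 2.1** ([11, 17]). A *kernel* for (CP) is a pair of functions $\eta\in\mathbb R^n$, $\xi\in\mathbb R^r$ of $(t,x,w,\dot x,\dot w,u,v)$, with $\eta=0$ when $x=w$. We take them to be $C^1$. For $\Theta=\int_a^b\theta(t,x,\dot x,u)\,dt$ and processes $(x,u)$, $(w,v)$, put

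$$\Delta=\Theta(x,u)-\Theta(w,v),\qquad Q=\int_a^b\left[\eta^T\theta_x+\dot\eta^T\theta_{\dot x}+\xi^T\theta_u\right]dt,$$

where the derivatives of $\theta$ are taken along $(w,v)$. The functional is

- *invex* if always $\Delta\ge Q$;
- *pseudo-invex* if $\Delta<0$ implies $Q<0$;
- *quasi-invex* if $\Delta\le0$ implies $Q\le 0$.

Each of the three properties implies

$$\Delta<0\ \Longrightarrow\ Q\le 0. \tag{2}$$

When the state equation can be solved for the control, (CP) takes the following form. We omit the inequality constraints, since invexity of the objectives does not involve them.

**(VP):** Minimize $[J^1(x),\dots,J^p(x)]$ subject to (1), where $J^i(x)=\int_a^bL^i(t,x,\dot x)\,dt$.

Here we write $u=\dot x$ and $v=\dot w$, and $L_v$ is the gradient in the velocity. The index $i$ is dropped when one objective is considered, and $J_T$ is the integral over $T\subset I$. Along a curve $w$ we put $E_w=L_x-\frac d{dt}L_v$. *Extremals* are the solutions of $E_w=0$, with any end points.

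**Definition 2.2.** A *kernel* for (VP) is a $C^1$ function $\eta(t,x,w,u,v)$, $a<t<b$, vanishing when $x=w$. A *test pair* consists of two smooth curves $x,w$ that satisfy (1) and coincide near $a$ and $b$. The conditions of Definition 2.1 are imposed on test pairs only, for which

$$\Delta=J(x)-J(w),\qquad Q=\int_a^b\eta^TE_w\,dt. \tag{3}$$

Restricting to test pairs only strengthens the necessary conditions below. If $\eta$ is $C^1$ up to $t=a,b$, invexity on test pairs implies invexity on all pairs satisfying (1). To see this, replace $x$ by $w+\chi_k(x-w)$ with standard cut-offs $\chi_k\to1$; the velocities stay bounded.

The integrands in (3) vanish on intervals where $x=w$. Hence the values $\alpha,\beta$ play no role. Also, pairs that differ on disjoint compact intervals can be combined into one test pair, and their values $(\Delta,Q)$ add.

**Definition 2.3.** The integrand $L$ is *Tonelli* if

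- (T1) the Legendre matrix $L_{vv}$ is positive definite everywhere;
- (T2) for every $K\ge0$ there is $C_K\ge 0$ with $L\ge K|v|-C_K$;
- (T3) every extremal extends to all of $I$.

We then write $z=L_v$ for the momentum and $H(t,x,z)=\max_v\,(z^Tv-L)$.

We shall often use a sawtooth function $\sigma_k$ with $k$ equal teeth of slopes $\pm1$ on a compact interval $T\subset(a,b)$. For $\bar w\in\mathbb R^n$, $e\ne0$ and real $\mu,\nu$, consider on $T$ the pair

$$x=\bar w+\nu\sigma_ke,\qquad w=\bar w+\mu\sigma_ke. \tag{4}$$

As $k\to\infty$, its value $\Delta$ tends to $m(\nu)-m(\mu)$, where

$$m(\mu)=\tfrac12\int_T\left[L(t,\bar w,\mu e)+L(t,\bar w,-\mu e)\right]dt.$$

Under (T1), $m$ is even and strictly convex, so it tends to infinity. Taking $\nu=0$ and rounding the corners, we obtain on any interval test pairs for which all $\Delta^i$ are as negative as we please.

## 3. Wolfe and Mond-Weir type hypotheses

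Conditions (a) and (b) below are the hypotheses of Theorems 4.1 and 6.1 of [11], required for all multipliers with one kernel. In (b), the constraint functional has the sign needed for weak duality.

**Theorem 3.1** (Convexity after feedback). *Assume that $f$ is not a function of $t$ alone, and that*

*(H1) each map $u\mapsto h(t,x,u)$ is proper, and $h_u$ has rank $r$;*

*(H2) for each $(t,w)$ there are $v$, $z$ and $\lambda>0$ such that $\mathcal H=\lambda^Tf-z^Th$ has $\mathcal H_u=0$ and $\mathcal H_{uu}$ nonsingular at $(t,w,v)$.*

*Then the following are equivalent.*

*(a) There is a kernel for which $\int\lambda^Tf\,dt$, $-\int z^T(h-\dot x)\,dt$ and $-\int y^Tg\,dt$ are invex, for all $\lambda>0$ and all smooth $z(t)$ and $y(t)\ge0$.*

*(b) There is a kernel for which $\int\lambda^Tf\,dt$ is pseudo-invex and $-\int[z^T(h-\dot x)+y^Tg]\,dt$ is quasi-invex, for all such $\lambda,z,y$.*

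*(c) There is a smooth feedback $\tilde u=k(t,x,u)$, with each $k(t,x,\cdot)$ a diffeomorphism of $\mathbb R^r$, such that, as functions of $(x,\tilde u)$, $h$ is affine, each $f^i$ is convex and each $g^j$ is concave.*

Both (H1) and (H2) hold if $h$ is affine in $u$ with rank $r$ and some $\lambda^Tf$, $\lambda>0$, has an everywhere nonsingular Hessian in $u$.

**Proof.** Given (c), take $\eta=x-w$ and define $\xi$ by

$$k_x(t,w,v)\eta+k_u(t,w,v)\xi=k(t,x,u)-k(t,w,v). \tag{5}$$

Then $Q$ is the derivative along the segment joining the two processes in the variables $(x,\tilde u)$, and (a) follows. Clearly (a) implies (b). Assume (b).

*Step 1.* For a pair of processes put

$$R=\dot x-h(t,x,u)-\dot w+h(t,w,v),\qquad S=\dot\eta-h_x\eta-h_u\xi,$$

with $h_x,h_u$ taken at $(t,w,v)$. Quasi-invexity with $y=0$ says that $\int z^TR\,dt\le0$ implies $\int z^TS\,dt\le0$ for every $z$. Thus $S=\kappa R$ for a number $\kappa\ge0$.

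This number does not depend on the pair. Indeed, given two pairs with $R\not\equiv0$, choose disjoint short intervals on which their respective $R$ do not vanish, and a third pair agreeing with each on its interval.

So $S=\kappa R$ is an identity in all the variables. Since $\ddot x,\ddot w,\dot u,\dot v$ occur only in $\dot\eta$, we have $\eta=\eta(t,x,w)$. Differentiation with respect to $\dot x$ gives

$$\eta_x-\kappa\,\mathrm{Id}=h_u(t,w,v)N,\qquad N=\xi_{\dot x}. \tag{6}$$

By (H1), $N$ depends only on $(t,x,w,v)$ and is smooth in $v$.

*Step 2.* Call $\lambda>0$ *good* if $\phi=\lambda^Tf$ is not a function of $t$ alone. Good weights are dense. For a good weight there is a pair with $\Delta<0$. As $\phi$ contains no derivatives, we may alter this pair on a short interval so that it is constant near a given $t_0\in(a,b)$, with any prescribed values.

Let $(x,v)$ run through a closed loop during $[t_0,t_0+\varepsilon]$, with $w$ and $u$ fixed. As $\varepsilon\to0$, the change in $\Delta$ tends to zero, and the change in $Q$ tends to

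$$\oint\phi_u(t_0,w,v)^TN(t_0,x,w,v)\,dx.$$

The loop may be repeated and reversed, so (2) forces this integral to vanish. The form is therefore exact on the $(x,v)$-space. It has no $dv$ term, so $\phi_u^TN$ is independent of $v$. By continuity this holds for every $\lambda>0$.

By (6), $\mathcal H_u^TN$ is also independent of $v$. Differentiating at the point given by (H2), we get $\mathcal H_{uu}N=0$, so $N=0$ there. Now (6) gives $\eta=\kappa(x-w)$.

If $\kappa=0$, then $\eta=0$ and $\xi=0$, contrary to pseudo-invexity for a good weight. Dividing the kernel by $\kappa$, we may assume $\kappa=1$.

*Step 3.* The identity $S=R$ now reads

$$h(t,x,u)-h(t,w,v)=h_x(t,w,v)(x-w)+h_u(t,w,v)\xi. \tag{7}$$

Setting $w=0$ and $v=0$ gives

$$h(t,x,u)=h(t,0,0)+h_x(t,0,0)x+h_u(t,0,0)k(t,x,u)$$

with $k$ smooth. By (H1), $k(t,x,\cdot)$ is a proper local diffeomorphism, hence a diffeomorphism. Substitution in (7) yields (5). So $Q$ is the derivative along segments in the variable $\omega=(x,\tilde u)$.

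*Step 4.* Let $\psi(t,\omega)$ be either $\lambda^Tf$ with $\lambda$ good, or $-\dot z^Tx-z^Th-g^j$ with $z$ chosen so that $\psi_\omega\not\equiv0$. In both cases $\int\psi\,dt$ satisfies (2). If $\psi$ is not convex in $\omega$, there are $t_0\in(a,b)$, $\omega_0$ and $\omega_1$ with

$$d_1:=\psi(t_0,\omega_1)-\psi(t_0,\omega_0)<d_2:=\psi_\omega(t_0,\omega_0)^T(\omega_1-\omega_0).$$

Take a base process that passes through $\omega_0$ at $t_0$ and has $\psi_\omega\neq0$ at another interior time $t_1$. Form a second process by making two changes. Replace the base by $\omega_1$ on $[t_0,t_0+\varepsilon]$, with transitions of length $\varepsilon^2$. Then add $\varepsilon\delta(t)$, where $\delta$ is supported near $t_1$ and $\int\psi_\omega^T\delta\,dt=-(d_1+d_2)/2$. For small $\varepsilon$,

$$\Delta=\tfrac\varepsilon2(d_1-d_2)+o(\varepsilon)<0,\qquad Q=\tfrac\varepsilon2(d_2-d_1)+o(\varepsilon)>0,$$

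contrary to (2). Thus each $g^j$ is concave. By density of the good weights, each $f^i$ is convex. □

In particular, under these hypotheses the range of $h_u$ cannot depend on the state. The restriction came largely from the functional containing the state equation, and that functional is absent from (VP).

## 4. Necessary conditions for variational problems

For several objectives, consider the condition

$$\Delta^i<0\ \text{ for all } i\quad\Longrightarrow\quad Q^i\le0\ \text{ for all } i. \tag{8}$$

It holds whenever every $J^i$ satisfies (2).

**Lemma 4.1.** *Let $L^1,\dots,L^p$ satisfy (T1), and let the kernel $\eta$ satisfy (8). Then $\eta$ does not depend on $u$. For each $L=L^i$ there is a $C^1$ function $\Phi(t,x,w,v)$, vanishing when $x=w$ and when $v=0$, such that*

$$\Phi_v=L_{vv}(t,w,v)\,\eta. \tag{9}$$

**Proof.** Fix $(t_0,x_0,w_0)$. Take a test pair equal to $(x_0,w_0)$ near $t_0$ and having all $\Delta^i<0$. Let $(\bar u(s),\bar v(s))$ be smooth with support in $(0,1)$, and let $\chi$ be a cut-off equal to $1$ near $t_0$. Add to the pair

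$$\varepsilon\chi(t)\int_{-\infty}^{(t-t_0)/\varepsilon}(\bar u(s),\bar v(s))\,ds.$$

Outside $[t_0,t_0+\varepsilon]$ this is $O(\varepsilon)$ in $C^2$. Inside, the velocities trace the loop $(\bar u,\bar v)$, and $E_w=-\varepsilon^{-1}L_{vv}\bar v'+O(1)$. So the change in $\Delta$ tends to zero, while the change in $Q$ tends to $-\oint\eta^TL_{vv}\,dv$.

Repeating and reversing the loop, we see from (8) that this integral vanishes. Hence $\eta^TL_{vv}\,dv$ is exact on the $(u,v)$-space. Its primitive is independent of $u$, and therefore so is $\eta$. We take

$$\Phi=\int_0^1\eta(t,x,w,sv)^TL_{vv}(t,w,sv)\,v\,ds. \tag{10}$$

□

By (9), the expression

$$\Lambda=\eta^TE_w+\frac{d\Phi}{dt}=\eta^T(L_x-L_{vt}-L_{vx}v)+\Phi_t+\Phi_x^Tu+\Phi_w^Tv \tag{11}$$

is a continuous function of $(t,x,w,u,v)$, and $Q=\int\Lambda\,dt$. We use this formula for piecewise smooth pairs too. Rounding corners shows that (2), (8) and invexity extend to such pairs.

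**Theorem 4.1** (Generalized invexity is invexity). *Let $L$ satisfy (T1), and let $\eta\not\equiv0$ be a kernel satisfying (2). Then there is a constant $\kappa>0$ such that $\eta_x=\kappa\,\mathrm{Id}$ when $x=w$, and $J$ is invex with respect to $\eta/\kappa$.*

The constant is determined by $\eta$, so it is the same for all objectives sharing the kernel. A kernel for invexity or pseudo-invexity is never identically zero, since pairs with $\Delta<0$ exist.

**Proof.** *Step 1.* Put $P(t,w,v)=\eta_x(t,w,w,v)$. For $x=w+\varepsilon\delta$ with $\delta$ of compact support in $(a,b)$,

$$\Delta=\varepsilon\int E_w^T\delta\,dt+o(\varepsilon),\qquad Q=\varepsilon\int E_w^TP\delta\,dt+o(\varepsilon).$$

If $E_w\not\equiv0$, condition (2) gives $P^TE_w=\kappa E_w$ with $\kappa\ge0$. Splicing curves as in Step 1 of Theorem 3.1 shows that $\kappa$ does not depend on $w$. At given $(t,w,v)$, the vector $E_w$ can be prescribed through $\ddot w$. Hence $P=\kappa\,\mathrm{Id}$.

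*Step 2.* When $x=w$, formula (10) gives $\Phi_t=0$ and

$$\Phi_x=-\Phi_w=\kappa\,[L_v(t,w,v)-L_v(t,w,0)].$$

By (11), the pairs (4) therefore satisfy

$$(\Delta,Q)\to\big(m(\nu)-m(\mu),\ \kappa\,m'(\mu)(\nu-\mu)\big)\quad\text{as }k\to\infty. \tag{12}$$

Fix a real number $\rho$. The inverse $\psi$ of $m|_{(0,\infty)}$ is increasing, concave and unbounded. There are $s_j\to\infty$ with $\psi'(s_j+|\rho|)/\psi'(s_j-|\rho|)\to1$, since otherwise $\psi'$ would decay geometrically and $\psi$ would be bounded. With $\mu=\psi(s_j)$ and $\nu=\psi(s_j+\rho)$, the right side of (12) tends to $(\rho,\kappa\rho)$. So every interval carries pairs with values arbitrarily close to $(\rho,\kappa\rho)$.

Given a test pair with values $(\Delta,Q)$, attach such pairs near $a$, with $\rho=-\Delta-\varepsilon$. Then (2) gives $Q-\kappa\Delta-\kappa\varepsilon\le0$ for every $\varepsilon>0$. Thus $Q\le\kappa\Delta$.

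*Step 3.* Suppose $\kappa=0$. Then $Q\le0$ for all test pairs, whatever the value of $\Delta$. Since $\eta^TE_w$ does not involve $\dot x$, we may repeat the proof of Lemma 4.1 with $x$ itself, instead of $u$, running through a loop. It follows that $\eta^TL_{vv}\,dv$ is exact on the $(x,v)$-space. So $\eta$ is independent of $x$, hence zero, a contradiction. □

**Lemma 4.2.** *Let $L$ satisfy (T1), and let $J$ be invex with respect to $\eta$. For each $(t_0,x_0,w_0)$ there is a constant $C$ with the following property. Let $T\subset(a,b)$ be a compact interval with ends $s$ and $t_0$. If $\gamma$ is an extremal on $T$ with $\gamma(t_0)=w_0$, and $x$ is a smooth curve with $x(s)=\gamma(s)$ and $x(t_0)=x_0$, then*

$$\operatorname{sgn}(t_0-s)\,\Phi(t_0,x_0,w_0,\dot\gamma(t_0))\le C+J_T(x)-J_T(\gamma).$$

**Proof.** By (11), the left side equals $\int_T\Lambda\,dt$. On the other side of $t_0$, continue $(x,\gamma)$ by a fixed pair of curves leading from $(x_0,w_0)$ to a common point. Now apply $\Delta\ge Q$. □

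## 5. The single objective problem

For a Tonelli integrand, let $X_{s,t,q}(z)$ be the position at time $t$ of the extremal with position $q$ and momentum $z$ at time $s$.

**Theorem 5.1** (Existence of a kernel). *For a Tonelli integrand the following are equivalent.*

*(a) $J$ is invex with respect to some kernel.*

*(b) Every extremal on $I$ minimizes $J$ among the curves with the same end points.*

*(c) $X_{s,t,q}$ is a diffeomorphism of $\mathbb R^n$ for all $q$, all $s\in I$ and all $t\in(a,b)\setminus\{s\}$.*

*In this case there is a smooth kernel which, along every pair of smooth curves with common end points, extends smoothly to $I$, vanishes at $a$ and $b$, and satisfies $\Delta\ge Q$.*

**Proof.** (a)⇒(b). If $w$ is an extremal and $x-w$ has compact support in $(a,b)$, then $Q=0$, so $J(x)\ge J(w)$. The general case follows by approximation.

(b)⇒(c). Subarcs of minimizers are minimizers, and $t$ is an interior point of $I$. By Jacobi's necessary condition, $t$ is not conjugate to $s$, so $X_{s,t,q}$ is a local diffeomorphism.

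If $X_{s,t,q}(z)$ stays bounded, comparison with a segment bounds the action, and (T2) bounds the length. Position and velocity are then bounded at some time. By (T3) and continuity of the flow, $z$ is bounded. So the map is proper, hence a diffeomorphism.

(c)⇒(a). Let $A(q;t,x)$ be the action of the extremal from $(a,q)$ to $(t,x)$. It is smooth for $a<t<b$. By the first variation formula, $A_x$ is the final momentum, and

$$A_q=-X_{a,t,q}^{-1}(x),\qquad A_t+H(t,x,A_x)=0.$$

Hence $A_t+A_x^Tu\le L(t,x,u)$, with equality if $A_x=L_v(t,x,u)$.

Let $q=q(t,w,z)$ be the position at time $a$ of the extremal with data $(w,z)$ at time $t$. With $z=L_v(t,w,v)$, put

$$\Phi^+=A(q;t,x)-A(q;t,w),\qquad \eta^+=q_z^T\left[X_{a,t,q}^{-1}(w)-X_{a,t,q}^{-1}(x)\right].$$

Since $q$ is constant along extremals, $\dot q=-q_zE_w$ along any curve $w$. Also $A_x(q;t,w)=z$. Therefore, along any pair of smooth curves,

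$$\frac{d\Phi^+}{dt}\le L(t,x,\dot x)-L(t,w,\dot w)-E_w^T\eta^+. \tag{13}$$

Integration over a test pair proves (a).

It remains to treat the end points. Let $B(q';t,x)$ be the action of the extremal from $(t,x)$ to $(b,q')$, where $q'$ is the position at time $b$ of the extremal with data $(t,w,z)$. The same computation gives (13) for

$$\Phi^-=B(q';t,w)-B(q';t,x),\qquad \eta^-=\Phi^-_z.$$

By (b), $\Phi^+\ge\Phi^-$. Let $\chi(t)$ be smooth and nonincreasing, equal to $1$ near $a$ and to $0$ near $b$. As $\dot\chi(\Phi^+-\Phi^-)\le0$, inequality (13) also holds for $\chi\Phi^++(1-\chi)\Phi^-$ and the kernel $\chi\eta^++(1-\chi)\eta^-$.

Finally, $(X_{a,t,q}(z)-q)/(t-a)$ is smooth up to $t=a$, where it equals the diffeomorphism $H_z(a,q,\cdot)$. So $X^{-1}_{a,t,q}(x)$ is a smooth function of $t\in[a,b)$, $q$ and $(x-q)/(t-a)$. Along a pair with $x(a)=w(a)$ we have $q(a)=w(a)$, so both initial momenta are smooth up to $t=a$. Thus $\Phi^+\to0$ as $t\to a$. Also $\eta^+$ is smooth up to $a$, and it vanishes there because $q_z=0$. The end $b$ is symmetric, and integration completes the proof. □

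## 6. The multiobjective problem

**Definition 6.1.** Positive definite matrices $G^1,\dots,G^p$ of order $n\ge2$ are *irreducible* if $\mathbb R^n$ is not a direct sum of two nonzero subspaces that are orthogonal for every $G^i$.

Two matrices are never irreducible. For $p\ge3$, irreducibility holds on an open dense set. It suffices that, in some basis, $G^1=\mathrm{Id}$, $G^2$ is diagonal with distinct entries, and $G^3$ has no zero entry.

**Definition 6.2.** Let $\Gamma(t,x)$, $a<t<b$, be a smooth family of symmetric bilinear maps $\mathbb R^n\times\mathbb R^n\to\mathbb R^n$. For fixed $t$, its geodesics are the solutions of $c''+\Gamma(t,c)(c',c')=0$. Put $\exp_{t,w}\zeta=c(1)$, where $c(0)=w$ and $c'(0)=\zeta$.

We call $\Gamma$ a *geodesic structure* if each $\exp_{t,w}$ is a diffeomorphism of its domain onto $\mathbb R^n$. The inverse is denoted by $\log_{t,w}$. The functional $J$ is *geodesically convex* if, for every test pair, $J(x_s)$ is convex in $s\in[0,1]$, where $s\mapsto x_s(t)$ is the geodesic from $w(t)$ to $x(t)$.

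**Theorem 6.1** (Invexity is geodesic convexity). *Let $L^1,\dots,L^p$ be Tonelli, and let $L^1_{vv},\dots,L^p_{vv}$ be irreducible at a dense set of points $(t,w,v)$. Then the following are equivalent.*

*(a) $J^1,\dots,J^p$ are quasi-invex with respect to a common smooth kernel $\eta\not\equiv0$.*

*(b) They are pseudo-invex with respect to a common smooth kernel.*

*(c) They are invex with respect to a common smooth kernel.*

*(d) They are geodesically convex for a common geodesic structure.*

**Proof.** Theorem 4.1 gives the equivalence of (a), (b) and (c). Under (d), we have $J(x)-J(w)\ge\frac d{ds}J(x_s)|_{s=0}$, which is (c) with $\eta=\log_{t,w}x$.

Assume (c). By Theorem 4.1 we may take $\eta_x=\mathrm{Id}$ when $x=w$.

*Step 1: the kernel is affine in the velocity.* The Jacobian of (9) with respect to $v$ is symmetric. The term containing third derivatives of $L$ is symmetric by itself, so every $L^i_{vv}\eta_v$ is symmetric. Thus $\eta_v$ is diagonalizable, and its eigenspaces are orthogonal for every $L^i_{vv}$.

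Irreducibility and continuity give $\eta_v=\tau\,\mathrm{Id}$ everywhere, with $\tau$ scalar. Among the velocities, the component $\eta_j$ then depends only on $v_j$, and so does $\tau=\partial\eta_j/\partial v_j$. As $n\ge2$, $\tau$ is independent of $v$. Hence

$$\eta=\eta^0(t,x,w)+\tau(t,x,w)\,v. \tag{14}$$

*Step 2: $\tau=0$.* Fix $t_0$ and $x_0\neq w_0$, and take $L=L^1$. By (9) and (14), as a function of $z=L_v$,

$$\Phi=z^T\eta^0+\tau H(t_0,w_0,z)+\text{const}.$$

By Theorem 5.1, for each $s\neq t_0$ in $(a,b)$ there is an extremal joining $(s,x_0)$ and $(t_0,w_0)$. Its momentum $z_s$ at $t_0$ satisfies $|z_s|\to\infty$ as $s\to t_0$, because $x_0\ne w_0$. Apply Lemma 4.2 with the constant curve $x_0$. Since $L$ is bounded below,

$$\operatorname{sgn}(t_0-s)\left[z_s^T\eta^0+\tau H(t_0,w_0,z_s)\right]\le C'.$$

The function $H$ is superlinear in $z$. Letting $s\uparrow t_0$ gives $\tau\le0$, and letting $s\downarrow t_0$ gives $\tau\ge0$. Hence $\eta=\eta(t,x,w)$.

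*Step 3: convexity along geodesics.* Put $\Gamma(t,w)=\eta_{xx}(t,w,w)$. For a geodesic $c$ of $\Gamma(t,\cdot)$, Taylor's formula gives

$$\eta(t,c(s+\varepsilon),c(s))=\varepsilon c'(s)+O(\varepsilon^3).$$

Let $x_s(t)$ be any smooth family of geodesics in $s$ that is independent of $s$ for $t$ near $a$ and $b$. Invexity and (3) give

$$J^i(x_{s+\varepsilon})-J^i(x_s)\ge\varepsilon\frac d{ds}J^i(x_s)+O(\varepsilon^3).$$

Thus every $J^i(x_s)$ is convex in $s$. It remains to prove that $\Gamma$ is a geodesic structure.

*Step 4: an estimate.* Fix $w\in\mathbb R^n$ and write $\exp_t=\exp_{t,w}$. Its domain $D_t$ is star-shaped, and $\{(t,\zeta):\zeta\in D_t\}$ is open. Let $\zeta(t)\in D_t$ and $e(t)$ be smooth with compact support in $(a,b)$. Put

$$x_s(t)=\exp_t(s\zeta(t)),\qquad Y_s(t)=s\,(d\exp_t)_{s\zeta(t)}\,e(t).$$

Apply Step 3 to the family defined by $\zeta+\sigma_ke$, where the sawtooth covers the support of $e$ and its corners are rounded. In the limit $k\to\infty$ we find that

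$$F(s)=\tfrac12\int_a^b\left[L(t,x_s,\dot x_s+Y_s)+L(t,x_s,\dot x_s-Y_s)\right]dt$$

is convex on $[0,1]$. By (T2), for every interval $T\subset I$ and every $K>0$,

$$K\int_T\max(|\dot x_s|,|Y_s|)\,dt\le C_K|T|+C_0(b-a)+\max(F(0),F(1)). \tag{15}$$

Here $F(0)$ is fixed, and $F(1)$ is bounded whenever $x_1$, $\dot x_1$ and $Y_1$ are bounded.

*Step 5: $\exp_t$ is a local diffeomorphism.* Suppose $(d\exp_{t_0})_{\zeta_0}e_0=0$ with $e_0\ne0$. Take $\zeta(t)=\chi(t)\zeta_0$, where $0\le\chi\le1$, $\chi(t_0)=1$ and $\chi$ has small support. Take

$$e(t)=\varepsilon^{-1}\varrho\big((t-t_0)/\varepsilon\big)\,e_0,$$

where $\varrho\ge0$ is smooth, supported in $[-1,1]$ and of integral one. Then $Y_1$ stays bounded as $\varepsilon\to0$.

Fix a small $s>0$ and let $T=[t_0-\varepsilon,t_0+\varepsilon]$. Then

$$\int_T|Y_s|\,dt\to s\,|(d\exp_{t_0})_{s\zeta_0}e_0|>0.$$

This contradicts (15) for large $K$.

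*Step 6: $\exp_t$ is a diffeomorphism.* Fix $t_0$, a point $y\in\mathbb R^n$, and a cut-off $\chi$ with compact support in $(a,b)$ and $\chi(t_0)=1$. For each $t$, solve

$$\partial_\theta\zeta^\theta=(d\exp_t)_{\zeta^\theta}^{-1}\,\chi(t)(y-w),\qquad \zeta^0=0,$$

so that $\exp_t\zeta^\theta(t)=w+\theta\chi(t)(y-w)$. The existence time is lower semicontinuous in $t$, so it has a positive minimum $\theta^*$. Suppose $\theta^*<\infty$.

For $\theta<\theta^*$ put $x_s^\theta(t)=\exp_t(s\zeta^\theta(t))$, and apply (15) with $e=\partial_\theta\zeta^\theta$. Then $Y_s=\partial_\theta x^\theta_s$, and $F(1)$ is bounded uniformly in $\theta$. Hence the curves $x_s^\theta(\cdot)$ are equicontinuous, and

$$\|x_s^\theta-x_s^{\theta'}\|_{L^1}\le C|\theta-\theta'|$$

uniformly in $s$. Together these facts show that $x^\theta_s(t)$ converges uniformly in $(s,t)$ as $\theta\uparrow\theta^*$.

Every point has a neighbourhood in which two points are joined by a unique geodesic, depending smoothly on them (Whitehead's theorem, [14, Chapter III]). So a uniform limit of geodesics on $[0,1]$ is a geodesic, and the initial velocities converge. Thus, for every $t$, $\zeta^\theta(t)$ converges to a point of $D_t$, and the solution continues past $\theta^*$. This is a contradiction.

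The map $\ell(y)=\zeta^1(t_0)$ is therefore a smooth right inverse of $\exp_{t_0}$. Its image is open. The image is also closed in $D_{t_0}$, being the fixed point set of $\ell\circ\exp_{t_0}$. Since $D_{t_0}$ is connected, $\exp_{t_0}$ is a diffeomorphism onto $\mathbb R^n$. □

Steps 3–6 do not use irreducibility. So any number of Tonelli functionals have a common smooth kernel *independent of the velocities* if and only if (d) holds.

## 7. Problems quadratic in the velocity

In this section

$$L^i=\tfrac12v^TG^i(t,x)v+v^TB^i(t,x)+V^i(t,x), \tag{16}$$

where $G^i(t,\cdot)$ is a complete Riemannian metric on $\mathbb R^n$ for every $t\in I$. The terms $B^i$ and $V^i$ are arbitrary smooth functions. Conditions (T2) and (T3) are not assumed, and kernels need only be $C^1$. The standard Riemannian facts used below can be found in [9].

**Lemma 7.1.** *Let $J$ be invex with respect to $\eta$, and fix $(t,x,w)$. Use the norm and the distance $d$ of $G(t,\cdot)$, and let $c_v$ be the geodesic with $c_v(0)=w$ and $c_v'(0)=v$. For $\rho\ge0$ put*

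$$U(x,v)=|v|\,\big(d(c_v(-\rho),x)-\rho|v|\big).$$

*(i) As $\mu\to\infty$, locally uniformly in $v$,*

$$-U(x,-v)-o(1)\le\mu^{-1}\Phi(t,x,w,\mu v)\le U(x,v)+o(1).$$

*(ii) If $\eta$ has the form (14), then $\tau=0$, and $\eta^0$ is the initial velocity of every minimizing geodesic from $w$ to $x$ parametrized on $[0,1]$.*

**Proof.** The rescaled integrand $\mu^{-2}L(t+s/\mu,\,\cdot\,,\mu\,\cdot\,)$ is smooth in the parameter $1/\mu$ at zero, where it equals the kinetic energy of $G(t,\cdot)$. Fix $R>\rho$. For large $\mu$, the extremal $\gamma$ with data $(w,\mu v)$ at time $t$ therefore exists on $[t-R/\mu,t+R/\mu]$. Moreover, $\gamma(t+s/\mu)\to c_v(s)$ in $C^1[-R,R]$, locally uniformly in $v$.

Apply Lemma 4.2 on $[t-R/\mu,t]$. For the second curve, take a rescaled minimizing geodesic from $c_v(-R)$ to $x$, with an affine correction tending to zero so that it starts on $\gamma$. Dividing by $\mu$, we obtain

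$$\mu^{-1}\Phi(t,x,w,\mu v)\le\frac{d(c_v(-R),x)^2-R^2|v|^2}{2R}+o(1).$$

Use $d(c_v(-R),x)\le(R-\rho)|v|+d(c_v(-\rho),x)$ and let $R\to\infty$. This gives the upper bound. The interval $[t,t+R/\mu]$ gives the lower bound.

In case (ii), $\Phi=\langle v,\eta^0\rangle+\frac\tau2|v|^2$. Part (i) with $\rho=0$ gives $\tau=0$ and $|\eta^0|\le d(w,x)$. If $c_v(1)=x$ and $|v|=d(w,x)$, the lower bound with $\rho=1$ gives $\langle v,\eta^0\rangle\ge|v|^2$. Hence $\eta^0=v$. □

**Theorem 7.1** (Two objectives). *If two functionals of the form (16) are invex with respect to a common kernel, then $G^1(t,\cdot)$ and $G^2(t,\cdot)$ have the same Levi-Civita connection for every $t$. In particular, the eigenvalues of $(G^1)^{-1}G^2$ do not depend on $x$.*

**Proof.** Fix $t\in(a,b)$, $w$ and $e\neq0$, and let $x=w+\varepsilon e$. Consider either metric, with Christoffel symbols $\Gamma$ at $w$. The normal coordinate of $x$ is

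$$\zeta=\varepsilon e+\tfrac12\varepsilon^2\Gamma(e,e)+O(\varepsilon^3).$$

Fix $\rho>0$ so small that $U(x,\pm v)$ is smooth near $(w,e)$. The Hessian of a distance function annihilates the radial direction. Therefore

$$\pm U(x,\pm v)=\langle v,\zeta\rangle+O(|\zeta_\perp|^2+|\zeta|^3),$$

where $\zeta_\perp$ is the component of $\zeta$ orthogonal to $v$. For $v$ in the Euclidean ball of radius $\sqrt\varepsilon$ about $e$, this error is $O(\varepsilon^3)$. By Lemma 7.1, the function

$$\Omega_\mu(v)=\mu^{-1}\Phi(t,x,w,\mu v)-\langle v,\zeta\rangle$$

satisfies $|\Omega_\mu|\le C\varepsilon^3+o(1)$ on this ball as $\mu\to\infty$. By (9), its gradient is $G(t,w)\,[\eta(t,x,w,\mu v)-\zeta]$.

Let $\varrho$ be a smooth probability density supported in the ball, with $\int|\nabla\varrho|\,dv\le C\varepsilon^{-1/2}$. Integration by parts gives

$$\limsup_{\mu\to\infty}\left|\int\varrho(v)\,\eta(t,x,w,\mu v)\,dv-\zeta\right|\le C\varepsilon^{5/2}.$$

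The integral is the same for both metrics. Hence $\zeta^1-\zeta^2=O(\varepsilon^{5/2})$, and so $\Gamma^1(e,e)=\Gamma^2(e,e)$. The connections therefore agree for $a<t<b$, and at $t=a,b$ by continuity. The tensor $(G^1)^{-1}G^2$ is then parallel, so its eigenvalues are constant in $x$. □

**Theorem 7.2** (Convexity in new state variables). *Let $L^1,\dots,L^p$ have the form (16). Suppose that for each $t\in I$ the matrices $G^i(t,x)$ are irreducible at some point $x$. Then the following are equivalent.*

*(a) $J^1,\dots,J^p$ are invex, pseudo-invex or quasi-invex with respect to a common kernel $\eta\not\equiv0$.*

*(b) There is a smooth map $\Psi$ on $I\times\mathbb R^n$, with each $\Psi(t,\cdot)$ a diffeomorphism of $\mathbb R^n$, such that on the curves satisfying (1) every $J^i$ is a convex functional of $\Psi(t,x(t))$.*

*The common kernel for invexity is then unique, and equals*

$$\eta=\Psi_x(t,w)^{-1}\left[\Psi(t,x)-\Psi(t,w)\right]. \tag{17}$$

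**Proof.** Under (b), the gradient inequality is invexity with the kernel (17), as in [5].

Assume (a). By Theorem 4.1 we may suppose that the functionals are invex. By Theorem 7.1 the metrics share one connection, and parallel transport shows that they are irreducible at every point. Step 1 of Theorem 6.1 gives (14), so Lemma 7.1(ii) determines $\eta$.

We show that the curvature $\mathcal R$ of this connection vanishes. Use the scalar product $G^1$, and let $S$ be any of the operators $(G^1)^{-1}G^i$. It is self-adjoint and parallel, so it commutes with every $\mathcal R(X,Y)$. If $X$ and $Y$ lie in different eigenspaces of $S$, then

$$\langle\mathcal R(X,Y)Z,W\rangle=\langle\mathcal R(Z,W)X,Y\rangle=0.$$

If they lie in the same eigenspace, the first Bianchi identity then shows that $\mathcal R(X,Y)$ annihilates all the other eigenspaces. Consequently

$$\mathcal R(SX,Y)=\mathcal R(X,SY)=S\,\mathcal R(X,Y).$$

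For two such operators $S$ and $S'$, it follows that

$$SS'\mathcal R(X,Y)=\mathcal R(SX,S'Y)=S'S\,\mathcal R(X,Y).$$

So the span of the vectors $\mathcal R(X,Y)Z$ is invariant under these operators, and they commute on it. If the span were nonzero, they would have a common eigenvector. Its line and the orthogonal complement of that line would contradict irreducibility.

Thus $G^1(t,\cdot)$ is a complete flat metric on $\mathbb R^n$, and $\Psi(t,\cdot)=\log_{t,0}$ is an isometry onto a Euclidean space. It depends smoothly on $t\in I$. Lemma 7.1(ii) now gives (17). This kernel is smooth on $I$, so invexity holds for all pairs satisfying (1). In the new variables it is the gradient inequality, which proves (b). □

Condition (8) is implied by vector pseudo-invexity, which asks that all $Q^i$ be negative whenever all $\Delta^i$ are (compare [2]). For independent metrics, this weaker notion gives no further examples.

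**Theorem 7.3** (Vector pseudo-invexity). *Let $L^1,\dots,L^p$ have the form (16), with $G^1(a,\cdot),\dots,G^p(a,\cdot)$ linearly independent as functions on $\mathbb R^n$. If a kernel $\eta\not\equiv0$ satisfies (8), then all $J^i$ are invex with respect to one positive multiple of $\eta$.*

**Proof.** Choose points $w_j$ and vectors $e_j$, $j=1,\dots,p$, such that the matrix $[e_j^TG^i(a,w_j)e_j]$ is invertible. Take distinct interior times $t_j$ close to $a$, and a curve $w$ with $w(t_j)=w_j$, $\dot w(t_j)=0$ and $\ddot w(t_j)=Ne_j$. For large $N$, the functions $E^1_w,\dots,E^p_w$ are linearly independent on $\{t_1,\dots,t_p\}$.

The expansion in Step 1 of Theorem 4.1, together with (8), gives

$$P^TE_w^i=\sum_jK_{ij}E^j_w,\qquad K_{ij}\ge0.$$

The matrix $K$ is determined by $w$ near the times $t_j$, and $w$ is arbitrary afterwards. Comparing the coefficients of $\ddot w$, we get $P^TG^i=\sum_jK_{ij}G^j$ at all later times.

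By the Perron-Frobenius theorem, there are $\kappa\ge0$ and a nonzero $\lambda\ge0$ with $\lambda^TK=\kappa\lambda^T$. Since $\sum_i\lambda_iG^i$ is invertible, $P=\kappa\,\mathrm{Id}$ at those times. The $t_j$ can be arbitrarily close to $a$, so this holds on $(a,b)$.

Now use (12) on disjoint short intervals $T_j$ near $a$, with $\bar w=w_j$, $e=e_j$, $\nu=\mu+s_j/\mu$ and $\mu\to\infty$. The total values $(\Delta^i,Q^i)$ tend to $(\rho^i,\kappa\rho^i)$, where

$$\rho^i=\sum_js_j\int_{T_j}e_j^TG^i(t,w_j)e_j\,dt.$$

Every vector $\rho\in\mathbb R^p$ is obtained in this way. As in Steps 2 and 3 of Theorem 4.1, it follows that $Q^i\le\kappa\Delta^i$ for all $i$, and that $\kappa>0$. □

**Example 7.1.** Let $n=1$, $J^1=\int\dot x^2\,dt$ and $J^2=\int(1+x^2)\dot x^2\,dt$. Each nonzero nonnegative combination is convex in its own arc length coordinate. So every vector critical point minimizes a weighted sum and is weakly efficient. Yet, by Theorems 7.1 and 7.3, no nonzero kernel satisfies (8). Characterizations of the type given in [2] therefore cannot hold with $C^1$ pointwise kernels independent of the weights.

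**Example 7.2.** Irreducibility cannot be dropped from Theorems 6.1 and 7.2. Let $I=[0,1]$ and $\alpha=\beta=0$. Consider the scalar Tonelli integrand

$$\ell=\tfrac12(v-Mt)^2+W(x),$$

where $W$ is supported in $[-1,1]$ and $W''(0)<-\pi^2$.

For large $M$, extremals satisfy $\ddot x=M+W'(x)\ge M/2$, so they spend time $O(M^{-1/2})$ in $[-1,1]$. Hence $\int|W''(x(t))|\,dt<4$. Since $\max\delta^2\le\frac14\int\dot\delta^2\,dt$ when $\delta(0)=\delta(1)=0$, the second variation is positive, and there are no conjugate points. Also $X_{s,t,q}(z)=q+(t-s)z+O(1)$, so the shooting maps are onto. Theorem 5.1 gives a smooth kernel.

Applied in each coordinate, this kernel is common to the two integrands

$$L^1=\sum_{k=1}^n\ell(t,x_k,v_k),\qquad L^2=\sum_{k=1}^nk\,\ell(t,x_k,v_k).$$

If $J^1$ were geodesically convex, or convex in new state variables, it would have a kernel independent of the velocities. By Lemma 7.1(ii), that kernel would be $x-w$, and $J^1$ would be convex. But its second variation at $x=0$ is negative in the direction $(\sin\pi t,0,\dots,0)$.

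## 8. Mathematical programming

Static problems are much less rigid. Suppose that $f^1,\dots,f^p$ are smooth functions on $\mathbb R^n$ with everywhere independent gradients. Then the system

$$f(x)-f(w)=f_x(w)\,\eta$$

has a smooth solution $\eta(x,w)$. So the functions have a common kernel, whatever their second derivatives, and this property survives small compactly supported perturbations.

By contrast, suppose that two functionals of the form (16) have a common kernel. By Theorem 7.1, multiplying $G^2$ by any nonconstant smooth function of $x$ uniformly close to $1$ leaves them with none. The difference arises because a pointwise kernel must also work for rapidly oscillating and very fast trajectories.

The necessary conditions of this paper do not cover kernels that are not $C^1$, or that depend on higher derivatives or on whole trajectories. If the kernel in (VP) is allowed to depend on the weights, its existence is decided by Theorem 5.1 for each $\lambda^TL$ that is Tonelli.
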